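# ON THE UPPER BOUNDS NEEDED IN COTTLE'S CONDITION FOR NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Cottle's condition bounds every principal minor of the Jacobian matrix between two positive constants on the nonnegative orthant. It implies that the complementarity problem is globally uniquely solvable (GUS). Megiddo and Kojima showed that the upper bounds cannot all be omitted.

For differentiable mappings with positive principal minors, we determine which selections of these bounds imply the GUS property. Every lower bound must be kept. A family of upper bounds then suffices if and only if each principal submatrix of order $k\ge2$ contains one of order $k-1$ whose determinant is in the family. The least number of upper bounds in dimension $n$ is therefore a sum of Turán numbers, and it is of order $2^n/n$.

The main step is a construction of unsolvable real-analytic problems in which, at each point of the orthant, all principal minors are positive and all but at most one are arbitrarily close to $1$.

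## 1. Introduction

Let $N=\{1,\dots,n\}$ and let $f:\mathbf R^n_+\to\mathbf R^n$ be continuous. Our subject is the following problem.

**Problem 1.1** (The complementarity problem (CP) of $f$). Find $x\ge0$ with $f(x)\ge0$ and $x^{\mathrm T}f(x)=0$.

The problem is *feasible* if the two inequalities have a common solution. It is *globally uniquely solvable* (GUS) if the CP of $f+q$ has exactly one solution for each $q\in\mathbf R^n$. When $f$ is differentiable, $J_S(x)$ denotes the principal minor of $Df(x)$ indexed by $S\subset N$, and $J_\emptyset=1$.

For affine mappings, the GUS property is equivalent to positivity of the principal minors [13]. Nonlinear mappings require more.

**Theorem 1.2** (Cottle's condition). *If $f$ is differentiable and there is a $\delta>0$ with $\delta\le J_S(x)\le\delta^{-1}$ for all $S\subset N$ and $x\in\mathbf R^n_+$, then the CP of $f$ is GUS.*

Cottle [3] proved existence under additional regularity assumptions, Moré [10] proved uniqueness, and Megiddo and Kojima [9, Theorem 3.3] obtained the form above. It is still one of the standard sufficient conditions for the GUS property (see [7]). Kojima and Saigal [8] gave a related result which combines positive minors with a condition at infinity.

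Cottle left open whether the upper bounds are needed. Megiddo and Kojima answered with an unsolvable three-dimensional problem in which the lower bounds hold and six of the seven minors are unbounded [9, Remark 3.8 and Example 6.6]. In the other direction, their Theorem 3.4 and Remark 3.5 imply that, given the lower bounds, it is enough to bound from above the $2^{n-1}-1$ minors that avoid the last index. We know of no later work that closes the gap between these two facts, and our purpose is to close it.

**Definition 1.3.** Let $\mathcal L$ and $\mathcal U$ be families of nonempty subsets of $N$. A differentiable mapping satisfies *condition* $C(\mathcal L,\mathcal U)$ if all its principal minors are positive on $\mathbf R^n_+$ and

$$\inf_{x\ge0}J_S(x)>0\quad(S\in\mathcal L),\qquad \sup_{x\ge0}J_S(x)<\infty\quad(S\in\mathcal U).$$

We call $\mathcal U$ a *Turán family* if every $T\subset N$ with $|T|\ge2$ has an element $i$ such that $T\setminus\{i\}\in\mathcal U$.

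**Theorem 1.4** (The characterization). *The following are equivalent.*

(i) *Every differentiable mapping satisfying $C(\mathcal L,\mathcal U)$ has a GUS complementarity problem.*

(ii) *Every real-analytic mapping satisfying $C(\mathcal L,\mathcal U)$ has a feasible complementarity problem.*

(iii) *$\mathcal L$ contains every nonempty subset of $N$, and $\mathcal U$ is a Turán family.*

It follows that at least $(2^{n+1}-n-3)/(n+1)$ upper bounds are needed, and that a constant multiple of this number suffices (Theorem 5.1).

Sufficiency is a short refinement of the induction in [9]. The substance of the theorem is the necessity of the Turán property, which rests on the next result.

**Theorem 1.5** (One large minor at a time). *Let $T\subset N$ with $|T|\ge2$, and let $0<\eta<1$. There is a real-analytic $f:\mathbf R^n\to\mathbf R^n$ with the following properties at every $x$ such that $x_j\ge0$ for all $j\notin T$.*

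(a) *$J_S(x)>1-\eta$ for all $S\subset N$.*

(b) *$J_S(x)<1+\eta$ for all $S\subset N$, with at most one exception. The exceptional set may depend on $x$, and it has the form $T\setminus\{i\}$ with $i\in T$.*

(c) *$f_j(x)<0$ for some $j\in T$.*

The difficulty is that $n$ functions must keep exponentially many minors under control. Extending a low-dimensional example by the identity does not achieve this, because a large minor stays large when the new indices are added to it.

Section 2 collects the tools. Sections 3 and 4 treat sufficiency and necessity, and Section 5 combines them and counts the bounds. Section 6 gives further examples, including one which shows that exponentially many upper bounds are needed even if feasibility is assumed for every $q$.

## 2. Preliminaries

Differentiability on $\mathbf R^n_+$ means differentiability on an open set containing it. For $x\in\mathbf R^n$, let $x^+=\max(x,0)$ and $x^-=\min(x,0)$ componentwise, and put

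$$F(x)=f(x^+)+x^-. \tag{2.1}$$

Solutions of the CP of $f+q$ correspond bijectively to solutions of $F(x)=-q$. Thus the GUS property says that $F$ is a bijection of $\mathbf R^n$ [9, Theorem 2.1]. If all principal minors are positive on $\mathbf R^n_+$, then each of these problems has at most one solution [6, 10, 11], so $F$ is injective. We also recall that a continuous bijection of $\mathbf R^n$ is a homeomorphism, by invariance of domain.

Our examples are assembled from functions of two variables. A *cell* is a pair $(Y,V)$ of $C^\infty$ functions of $(t,s)\in\mathbf R^2$ with $Y_t>0$, where the subscripts $t,s$ denote partial derivatives. A cell receives a variable $t$ and a signal $s$. It returns a value $Y$ and passes on a signal $V$. Its two *gains* are

$$\lambda=V_s,\qquad \mu=V_s-\frac{V_tY_s}{Y_t}. \tag{2.2}$$

These are the derivatives of $V$ with respect to $s$ when $t$, respectively $Y$, is held fixed.

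Cells $(Y^1,V^1),\dots,(Y^n,V^n)$ are joined into a ring by the equations

$$s_{j+1}=V^j(x_j,s_j)\quad(j\in N),\qquad s_1=s_{n+1}+1. \tag{2.3}$$

Given a $C^\infty$ solution $s_1(x),\dots,s_{n+1}(x)$, we define

$$f_j(x)=Y^j(x_j,s_j(x))\quad(j\in N). \tag{2.4}$$

The gains $\lambda_j,\mu_j$ and the derivatives of the $j$-th cell are always evaluated at $(x_j,s_j)$.

**Lemma 2.1.** *At every point where $\lambda_1\cdots\lambda_n=0$, the mapping* (2.4) *satisfies*

$$J_S=(1-w_S)\prod_{j\in S}Y^j_t,\qquad\text{where}\quad w_S=\prod_{j\in S}\mu_j\prod_{j\notin S}\lambda_j. \tag{2.5}$$

The computation is given in the Appendix.

## 3. A sufficient condition

Megiddo and Kojima [9, Remark 3.5] obtained the following statement with $i(T)=\max T$. We need it for an arbitrary choice of indices. The proof follows their induction, which they base on Nikaido [12]. The additional observation is that the curve used in the induction can escape to infinity only through the positive orthant.

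**Proposition 3.1.** *Let $f$ be differentiable, with positive principal minors on $\mathbf R^n_+$. Suppose that there are $\epsilon>0$ and indices $i(T)\in T$ such that*

$$J_T(x)\ge\epsilon J_{T\setminus\{i(T)\}}(x)\qquad(x\in\mathbf R^n_+,\ \emptyset\ne T\subset N). \tag{3.1}$$

*Then the CP of $f$ is GUS.*

**Proof.** Since $F$ is injective, we only have to show that it is onto. For $n=1$ this follows from $f'\ge\epsilon$. Let $n\ge2$ and assume the proposition in dimension $n-1$.

(a) For $j\in N$, let $\Psi_j(x)$ be the vector $F(x)$ with its $j$-th component replaced by $x_j$. Fix $x_j$. The other components of $\Psi_j$ form the extension (2.1) of the mapping obtained by deleting $f_j$ and freezing the $j$-th variable at $x_j^+$. That mapping satisfies the hypotheses in dimension $n-1$. Hence $\Psi_j$ is a continuous bijection of $\mathbf R^n$, and so a homeomorphism.

Replacing $x_j$ by $x_j^+$ does not change $F_k(x)$ for $k\ne j$. Since $\Psi_j^{-1}$ maps bounded sets to bounded sets, we obtain:

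$$\text{if $F(x)$ and $x_j^+$ are bounded on a set, then so is $x_k$ for each $k\ne j$.} \tag{3.2}$$

(b) Fix $y\in\mathbf R^n$ and put $i=i(N)$. Let $x(t)$ be the unique point with $x_i(t)=t$ and $F_k(x(t))=y_k$ for $k\ne i$. Set $\psi(t)=F_i(x(t))$. This function is continuous and injective, and $\psi(t)=\psi(0)+t$ for $t\le0$. Thus $\psi$ is increasing and unbounded below. It attains $y_i$ provided that it is unbounded above.

(c) Suppose that $\psi$ is bounded above. Then $F(x(t))$ is bounded for $t\ge0$. As $x_i(t)\to\infty$, (3.2) shows that $x_j(t)\to+\infty$ for every $j$.

For large $t$, therefore, $x(t)$ lies in the open positive orthant. There $\Psi_i$ is differentiable with determinant $J_{N\setminus\{i\}}>0$, so its continuous inverse is differentiable too. Implicit differentiation gives

$$\psi'(t)=J_N(x(t))/J_{N\setminus\{i\}}(x(t))\ge\epsilon,$$

which contradicts the boundedness of $\psi$. ∎

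## 4. Necessary conditions

The lower bounds are easily dealt with.

**Proposition 4.1.** *For each nonempty $T\subset N$ there is a real-analytic mapping whose CP is infeasible, while $0<J_T\le1$ and $J_S=1$ for all $S\ne T$ on $\mathbf R^n_+$.*

**Proof.** We may take $T=\{1,\dots,k\}$. Use the cell $(t-s-e^{-s},\,t)$ for $j=1$, the cell $(t-s,\,t)$ for $2\le j\le k$, and the cell $(t+s,\,t+s)$ for $j>k$. The solution of (2.3) is affine in $x$, with $s_1=1+x_k+\dots+x_n$.

The gains $(\lambda,\mu)$ in the three cases are $(0,1-e^{-s})$, $(0,1)$ and $(1,0)$. By Lemma 2.1, $J_T=e^{-s_1}$ and all other principal minors equal $1$. For $x\ge0$ we have

$$f_1(x)+\dots+f_k(x)=x_k-s_1-e^{-s_1}<0.\qquad∎$$

We turn to Theorem 1.5. The integer part $\lfloor s\rfloor$ of the signal will serve as a counter. By (2.3), the cells together must lower the counter by exactly one. We design them so that none would lower it at a feasible point, which gives infeasibility. The same count will show that $w_S=0$ unless $S$ is $T$ with one element removed.

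The construction grew out of an infinite composition of shears which pushes a point to infinity. That device is familiar from the construction of Fatou–Bieberbach maps in [4].

Fix $0<\theta<1$ and a nondecreasing $C^\infty$ function $\alpha$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Choose $0<c<1$ with $2c\max\alpha'\le\theta$, and put $r_m=(2/c)^{m+1}$ for integers $m\ge-1$. Thus $r_{-1}=1$ and $r_m>2r_{m-1}$. Define

$$g_m(t)=2r_{m-1}\bigl[1-\alpha(2t/r_m-1)\bigr]\quad(m\ge0),\qquad h(t,s)=\sum_{m\ge0}\alpha(s-m)\,g_m(t).$$

The function $g_m$ equals $2r_{m-1}$ for $t\le r_m/2$ and vanishes for $t\ge r_m$. The sum is locally finite, so $h$ is $C^\infty$.

**Lemma 4.2.** *The function $h$ has the following properties.*

(i) $-\theta\le h_t\le0\le h_s$.

(ii) *If $h_s(t,s)\ne0$ and $m=\lfloor s\rfloor$, then $m\ge0$, $t<r_m$ and $t+h(t,s)<r_m$.*

(iii) *If $l\ge0$ is an integer, $s\ge l+1$ and $t\le r_{l-1}$, then $h(t,s)\ge r_{l-1}+1$.*

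**Proof.** We have $g_m\ge0$ and $-\theta\le g_m'\le0$. The derivative $g_m'$ vanishes outside $(r_m/2,r_m)$, and these intervals are disjoint. This gives (i).

In (ii), $h_s$ is zero if $m<0$ and equals $\alpha'(s-m)g_m(t)$ otherwise. Hence $m\ge0$ and $t<r_m$. Moreover $h(r_m,s)=0$, because $g_k(r_m)=0$ for $k\le m$ and $\alpha(s-k)=0$ for $k>m$. Since $t+h(t,s)$ is strictly increasing in $t$, the last inequality follows.

In (iii), $h(t,s)\ge g_l(t)=2r_{l-1}\ge r_{l-1}+1$. ∎

We need one cell for the indices in $T$ and another for the remaining indices.

**Lemma 4.3** (The inner cell). *There is a cell $(Y,V)$ such that $V(t,\cdot)$ is bounded for each $t$, and at every point of $\mathbf R^2$:*

(i) *$1\le Y_t\le1+\theta$ and $\lambda\le0\le\mu$;*

(ii) *if $\lambda\ne0$, then $\lfloor V\rfloor\le\lfloor s\rfloor-1$;*

(iii) *if $\mu\ne0$, then $\lfloor V\rfloor=\lfloor s\rfloor$;*

(iv) *if $Y\ge0$, then $\lfloor V\rfloor\ge\lfloor s\rfloor$.*

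**Proof.** (a) Put $Y(t,s)=t-h(t,s)$. The bounds on $Y_t$ follow from Lemma 4.2(i). For integers $l\ge0$ let

$$Z_l(t,s)=Y(t,\max\{s,l+1\})=t-\sum_{m=0}^{l}g_m(t)-\sum_{m>l}\alpha(s-m)g_m(t).$$

The second expression shows that $Z_l$ is $C^\infty$. Also $Z_0\ge Z_1\ge\cdots$.

Let $\beta_l(y)=\alpha(2^{l+1}y+2)$. This function equals $0$ for $y\le-2^{-l}$ and $1$ for $y\ge-2^{-l-1}$. Define

$$b_l=\beta_l(Z_l),\qquad V=\sum_{l\ge0}b_l.$$

If $t\le r_{l-1}$, then $Z_l\le-1$ by Lemma 4.2(iii). Consequently

$$b_l(t,s)>0\quad\text{implies}\quad t>r_{l-1}. \tag{4.1}$$

When $t$ is bounded above, only finitely many terms of $V$ can therefore be nonzero. So $V$ is $C^\infty$ and $V(t,\cdot)$ is bounded.

(b) If $b_l>0$ and $0\le k<l$, then

$$Z_k\ge Z_l>-2^{-l}\ge-2^{-k-1},$$

so $b_k=1$. Thus at any point at most one term of $V$ lies strictly between $0$ and $1$. The other terms are at an extremum and have zero gradient. Hence, wherever $\nabla V\ne0$,

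$$0<b_l<1\quad\text{and}\quad\nabla V=\beta_l'(Z_l)\nabla Z_l,\qquad\text{where } l=\lfloor V\rfloor. \tag{4.2}$$

(c) Both gains vanish if $\nabla V=0$. Otherwise take $l$ from (4.2) and put $m=\lfloor s\rfloor$.

Suppose first that $l\le m-1$. The point lies in the half-plane $s\ge l+1$, on which $Z_l$ and $Y$ agree together with their gradients. Then $\nabla V$ is a nonnegative multiple of $\nabla Y$. Since $Y_s\le0$, we get $\mu=0$ and $\lambda\le0$.

Suppose next that $l\ge m$. Then $s<l+1$, so $Z_l$ is locally independent of $s$. It is increasing in $t$, and therefore

$$\lambda=0,\qquad \mu=V_th_s/Y_t\ge0.$$

If $\mu\ne0$, then (4.1) and Lemma 4.2(ii) give $r_{l-1}<t<r_m$, which forces $l=m$. This proves (i)–(iii).

(d) Let $Y\ge0$ and $m=\lfloor s\rfloor$. For $0\le l\le m-1$ we have $Z_l=Y\ge0$, and so $b_l=1$. As all terms are nonnegative, $V\ge m$. This proves (iv). ∎

**Lemma 4.4** (The outer cell). *There is a cell $(Y,V)$ such that at every point of $\mathbf R^2$:*

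(i) *$1-\theta\le Y_t\le1$, $\mu=0$ and $\lambda\ge0$;*

(ii) *if $\lambda\ne0$, then $\lfloor V\rfloor\le\lfloor s\rfloor$;*

(iii) *if $t\ge0$, then $\lfloor V\rfloor\ge\lfloor s\rfloor$.*

**Proof.** Put

$$Y=t+h(t,s),\qquad V=\rho(Y),\qquad \rho(y)=\sum_{l\ge0}\alpha(y-r_{l-1}).$$

Then $\mu=0$ and $\lambda=\rho'(Y)h_s$, so (i) follows from Lemma 4.2(i). Let $m=\lfloor s\rfloor$.

If $\lambda\ne0$, then $0<\alpha(Y-r_{l-1})<1$ for some $l\ge0$. The intervals $[r_{k-1},r_{k-1}+1]$ are disjoint, so $\lfloor V\rfloor=l$. By Lemma 4.2(ii), $r_{l-1}<Y<r_m$, whence $l\le m$. This is (ii).

Assertion (iii) is trivial for $m\le0$. If $m\ge1$ and $t\ge0$, Lemma 4.2(iii) gives

$$Y(t,s)\ge Y(0,s)\ge r_{m-2}+1.$$

The first $m$ terms of $\rho(Y)$ then equal $1$, so $V\ge m$. ∎

**Proof of Theorem 1.5.** Choose $\theta$ so small that $(1-\theta)^n$ and $(1+\theta)^n$ are within $\eta/2$ of $1$. Use the inner cell for $j\in T$ and the outer cell for $j\notin T$. For any solution of (2.3), put $d_j=\lfloor s_j\rfloor-\lfloor s_{j+1}\rfloor$. The last equation of (2.3) gives

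$$d_1+\dots+d_n=1. \tag{4.3}$$

*Step 1: the ring defines a mapping.* Let $x\in\mathbf R^n$. Every solution of (2.3) satisfies

$$\lambda_1\cdots\lambda_n=0. \tag{4.4}$$

Otherwise Lemmas 4.3(ii) and 4.4(ii) would give $d_j\ge1$ for $j\in T$ and $d_j\ge0$ for $j\notin T$. This contradicts (4.3), since $|T|\ge2$.

Starting from $s_1=s$, compute $s_2,\dots,s_{n+1}$ from the first $n$ equations of (2.3), and let $\Phi(x,s)=s_{n+1}+1$. The function $\Phi(x,\cdot)$ is bounded, because the ring contains an inner cell. Hence $s-\Phi(x,s)$ has a zero.

By (4.4), the derivative of $s-\Phi(x,s)$ equals $1$ at every zero, so the zero is unique. The implicit function theorem shows that it depends smoothly on $x$. Thus (2.4) defines a $C^\infty$ mapping $f:\mathbf R^n\to\mathbf R^n$, and (2.5) holds everywhere.

In the next two steps, $x_j\ge0$ for all $j\notin T$.

*Step 2: the minors.* Suppose that $w_S\ne0$. Outer cells have $\mu=0$, so $S\subset T$. Since every factor of $w_S$ is nonzero, we find that

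- $d_j=0$ for $j\notin T$, by Lemma 4.4(ii) and (iii);
- $d_j=0$ for $j\in S$, by Lemma 4.3(iii);
- $d_j\ge1$ for $j\in T\setminus S$, by Lemma 4.3(ii).

By (4.3), $T\setminus S$ consists of a single index $i$. It is the only index with $d_i\ne0$, so $S$ is determined by $x$. The factor $\lambda_i$ of $w_S$ is negative and all its other factors are positive. Hence $w_S<0$.

Formula (2.5) now shows that all principal minors are at least $(1-\theta)^n$. They are at most $(1+\theta)^n$, except possibly for this one set $T\setminus\{i\}$.

*Step 3: infeasibility.* If $f_j(x)\ge0$ for all $j\in T$, then Lemmas 4.3(iv) and 4.4(iii) give $d_j\le0$ for all $j\in N$. This contradicts (4.3), and so (c) holds.

*Step 4: analyticity.* We use Whitney's approximation theorem [14]. For each $C^1$ mapping $f:\mathbf R^n\to\mathbf R^n$ and each positive continuous function $\varepsilon$, it provides a real-analytic $\tilde f$ with

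$$\|\tilde f(x)-f(x)\|+\|D\tilde f(x)-Df(x)\|<\varepsilon(x)\qquad(x\in\mathbf R^n).$$

Since $Df$ is locally bounded, we can choose $\varepsilon\le1$ so that every principal minor changes by less than $\eta/2$ at every point. Then $\tilde f-(1,\dots,1)$ has properties (a)–(c). ∎

## 5. Necessary and sufficient conditions

**Proof of Theorem 1.4.** Assume (iii), and let $f$ satisfy $C(\mathcal L,\mathcal U)$. For $|T|\ge2$ choose $i(T)$ with $T\setminus\{i(T)\}\in\mathcal U$. For $|T|=1$ recall that $J_\emptyset=1$. Each of the finitely many ratios $J_T/J_{T\setminus\{i(T)\}}$ has a positive infimum, so Proposition 3.1 gives (i). Clearly (i) implies (ii).

Suppose that (iii) fails. If a nonempty $T$ is missing from $\mathcal L$, take the mapping of Proposition 4.1. Otherwise there is a $T$ with $|T|\ge2$ such that $T\setminus\{i\}\notin\mathcal U$ for all $i\in T$, and we take the mapping of Theorem 1.5. In both cases $C(\mathcal L,\mathcal U)$ holds and the CP is infeasible. Hence (ii) fails. ∎

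Let $u(n)$ be the least size of $\mathcal U$ among the conditions $C(\mathcal L,\mathcal U)$ that imply the GUS property. Let $\tau(n,k)$ be the least number of $k$-subsets of $N$ such that every $(k+1)$-subset contains one of them. This is the Turán number usually written $T(n,k+1,k)$.

**Theorem 5.1.** *There is an absolute constant $K$ such that, for all $n\ge2$,*

$$u(n)=\sum_{k=1}^{n-1}\tau(n,k)\qquad\text{and}\qquad\frac{2^{n+1}-n-3}{n+1}\le u(n)\le K\,\frac{2^n}{n}.$$

**Proof.** The Turán property imposes a separate requirement on the sets of each size $k=1,\dots,n-1$. The equality therefore follows from Theorem 1.4.

A $k$-set lies in $n-k$ sets of size $k+1$, so

$$\tau(n,k)\ge\frac1{n-k}\binom n{k+1}=\frac1{n+1}\binom{n+1}{k+1}.$$

Summing over $k$ gives the lower bound.

For the upper bound we use the theorem of Cooper, Ellis and Kahng on asymmetric covering codes [2, Corollary 8], with radius one and with sets replaced by their complements. For an absolute constant $\gamma$, it gives a family $\mathcal C$ of at most $\gamma2^n/n$ sets such that every $T\subset N$ either belongs to $\mathcal C$ or does so after one element is deleted.

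For each member of $\mathcal C$ with at least two elements, add to the family one subset with one element fewer. Discard the empty set. The result is a Turán family of size at most $2\gamma2^n/n$. ∎

**Remark 5.2.** Upper bounds are needed at every order below $n$. They must cover at least $n-1$ diagonal entries and, by Mantel's theorem, at least $\binom n2-\lfloor n^2/4\rfloor$ minors of order two. Finding the least number at order three is precisely Turán's tetrahedron problem.

By complementation, the covering numbers in [1, Table 4] give the following values.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| Upper bounds sufficient by [9] | 1 | 3 | 7 | 15 | 31 | 63 | 127 | 255 | 511 |
| $u(n)$ | 1 | 3 | 6 | 12 | 21 | 39 | 69 | 127 | 228 |

## 6. Examples

**Example 6.1** (The position of the bounds matters). Let $n=4$ and assume all the lower bounds. Upper bounds for the six sets

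$$\{1\},\ \{2\},\ \{3\},\ \{1,2\},\ \{3,4\},\ \{1,2,3\}$$

imply the GUS property. Upper bounds for the thirteen nonempty sets other than $\{1\}$ and $\{2\}$ do not even imply feasibility.

**Example 6.2** (The index in (3.1) cannot be chosen freely at each point). Let $n\ge2$ and take $T=N$ in Theorem 1.5. For every $x$ and every nonempty $S$ there is an $i\in S$ with

$$J_S(x)\ge\frac{1-\eta}{1+\eta}\,J_{S\setminus\{i\}}(x).$$

In fact, at most one of these $n2^{n-1}$ inequalities fails at any given point. Nevertheless the CP has no solution.

**Example 6.3** (Feasibility does not remove the exponential lower bound). The example of Megiddo and Kojima is feasible for every constant term. Ours can be given this property at the cost of one variable.

Let $n\ge3$, let $f$ be the mapping of Theorem 1.5 in dimension $n-1$, and put

$$\hat f(x,z)=\bigl(f(x)+z(1,\dots,1),\ z\bigr).$$

Taking $z$ large shows that the CP of $\hat f+q$ is feasible for every $q$. A solution for $q=0$ would have $z^2=0$ and then $f(x)\ge0$, which is impossible. The Jacobian matrix is block triangular, and its minor on $S$ is $J_{S\setminus\{n\}}(x)$.

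Suppose now that $C(\mathcal L,\mathcal U)$, together with feasibility for every $q$, guarantees a solution for all real-analytic mappings. Then the nonempty sets $S\setminus\{n\}$, $S\in\mathcal U$, must form a Turán family on $\{1,\dots,n-1\}$. Hence $|\mathcal U|\ge u(n-1)$.

**Example 6.4** (Equations on the whole space). Nikaido's theorem [12] implies that a differentiable mapping of $\mathbf R^n$ into itself is onto if all its principal minors lie between two positive constants.

For $n\ge2$ and $T=N$, the conclusions of Theorem 1.5 hold on all of $\mathbf R^n$. The mapping is injective by the Gale–Nikaido theorem [6], and its image is disjoint from $\mathbf R^n_+$. Thus surjectivity can fail when only the upper bounds of order $n-1$ are omitted, even if just one of them is violated at a time.

## 7. Concluding remarks

Theorem 1.4 settles how far Cottle's condition can be weakened by deleting bounds while keeping the minors positive. Proposition 4.1 also shows that none of the $2^n-1$ inequalities (3.1) can be deleted. In this sense the list in [9, Remark 3.5] is already minimal.

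The exponential count separates complementarity problems from equations. For a $C^1$ mapping of the whole space whose principal minors are bounded below by a positive constant, upper bounds on the $n-1$ proper leading minors already give a homeomorphism, by the ratio condition of Fujisawa and Kuh [5]. On the orthant, each face can obstruct solvability separately. Our construction uses the sign constraints for this purpose in Lemma 4.4(iii).

Two questions are left open. Our examples are real-analytic, and we do not know whether smaller families of upper bounds suffice for polynomial or semialgebraic mappings. We also do not know whether the nonexceptional minors in Theorem 1.5 can always be made exactly equal to $1$.

## Appendix

**Proof of Lemma 2.1.** Let $A,B,C,\Lambda$ be the diagonal matrices with entries $Y^j_t$, $Y^j_s$, $V^j_t$ and $\lambda_j$, respectively. Let $\Pi$ be the cyclic permutation matrix defined by $(\Pi v)_j=v_{j+1}$, with indices modulo $n$. Expansion of the determinant shows that, for every diagonal matrix $\Gamma$ with entries $\gamma_j$,

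$$\det(\Pi-\Gamma)=(1-\gamma_1\cdots\gamma_n)\det\Pi. \tag{A.1}$$

In particular, $M=\Pi-\Lambda$ is invertible and $\det M=\det\Pi$.

Let $Ds$ be the Jacobian matrix of $(s_1,\dots,s_n)$. Differentiating (2.3) and (2.4) gives $\Pi\,Ds=C+\Lambda\,Ds$ and $Df=A+B\,Ds$. Therefore

$$Df=A+BM^{-1}C.$$

Let $E$ be the matrix whose columns are the unit vectors indexed by $S$, and let $A_S,B_S,C_S$ be the corresponding principal submatrices. The identity $\det(I+XW)=\det(I+WX)$ yields

$$
\begin{aligned}
J_S&=\det\bigl(A_S+B_SE^{\mathrm T}M^{-1}EC_S\bigr)\\
&=\det A_S\cdot\det\bigl(I+M^{-1}EC_SA_S^{-1}B_SE^{\mathrm T}\bigr)\\
&=\det A_S\cdot\det(\Pi-\Gamma)/\det\Pi,
\end{aligned}
$$

where $\Gamma=\Lambda-EC_SA_S^{-1}B_SE^{\mathrm T}$. By (2.2), $\Gamma$ is diagonal, with entries $\mu_j$ for $j\in S$ and $\lambda_j$ for $j\notin S$. Now (A.1) gives (2.5). ∎

## References

[1] D. Applegate, E.M. Rains and N.J.A. Sloane, "On asymmetric coverings and covering numbers", *Journal of Combinatorial Designs* 11 (2003) 218–228. Numbering as in arXiv:math/0205303.

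[2] J.N. Cooper, R.B. Ellis and A.B. Kahng, "Asymmetric binary covering codes", *Journal of Combinatorial Theory, Series A* 100 (2002) 232–249. Numbering as in arXiv:math/0309081.

[3] R.W. Cottle, "Nonlinear programs with positively bounded Jacobians", *SIAM Journal on Applied Mathematics* 14 (1966) 147–158.

[4] P.G. Dixon and J. Esterle, "Michael's problem and the Poincaré–Fatou–Bieberbach phenomenon", *Bulletin of the American Mathematical Society* 15 (1986) 127–187.

[5] T. Fujisawa and E.S. Kuh, "Some results on existence and uniqueness of solutions of nonlinear networks", *IEEE Transactions on Circuit Theory* 18 (1971) 501–506.

[6] D. Gale and H. Nikaido, "The Jacobian matrix and global univalence of mappings", *Mathematische Annalen* 159 (1965) 81–93.

[7] M.S. Gowda, "Polynomial complementarity problems", arXiv:1609.05267 (2016).

[8] M. Kojima and R. Saigal, "On the number of solutions to a class of complementarity problems", *Mathematical Programming* 21 (1981) 190–203.

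[9] N. Megiddo and M. Kojima, "On the existence and uniqueness of solutions in nonlinear complementarity theory", *Mathematical Programming* 12 (1977) 110–130.

[10] J.J. Moré, "Classes of functions and feasibility conditions in nonlinear complementarity problems", *Mathematical Programming* 6 (1974) 327–338.

[11] J.J. Moré and W. Rheinboldt, "On P- and S-functions and related classes of n-dimensional nonlinear mappings", *Linear Algebra and Its Applications* 6 (1973) 45–68.

[12] H. Nikaido, "Relative shares and factor price equalization", *Journal of International Economics* 2 (1972) 257–263.

[13] H. Samelson, R.M. Thrall and O. Wesler, "A partition theorem for Euclidean n-space", *Proceedings of the American Mathematical Society* 9 (1958) 805–807.

[14] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets", *Transactions of the American Mathematical Society* 36 (1934) 63–89.
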